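# From Temporal Dependence to Generalization in Deep State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing norm-based generalization bounds for state space models (SSMs) take the same value on white noise as on a sequence that is constant in time. We prove a bound that accounts for temporal dependence and is sharp up to logarithmic factors at every fixed depth. It covers nonlinear SSMs of any width and state dimension, and every stationary sub-Gaussian input, with arbitrarily dependent features. The complexity measure is a path norm in which each path is discounted by how much the data averages out over the longest timescale on that path. For memory $T$, the gain over the ordinary path norm can be $\sqrt T$. For weakly dependent data labelled at every position, the effective sample size is the number of tokens, however long the memory of the model. The bound yields a weight initialization and a regularizer. We also show that initializing the hidden state at zero can enlarge the generalization gap by a power of $T$.

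## 1 Introduction

State space models process a sequence by alternating linear recurrences $h_t=Ah_{t-1}+Bx_t$ with pointwise nonlinearities. Their main attraction is long memory, which comes from eigenvalues of $A$ near the unit circle (Gu et al., 2022; Orvieto et al., 2023). A basic statistical question is how many samples this memory costs.

Liu and Li (2024a) proposed that the answer lies in the interaction between the memory of the model and the temporal dependence of the data. For one linear layer with kernel $\rho$, and an input with mean $\mu$ and covariance $K$, they bounded the generalization gap in terms of

$$\tau=\Big(\int_0^T|\rho(T-s)|\sqrt{K(s,s)}\,ds+\Big|\int_0^T\rho(T-s)\mu(s)\,ds\Big|\Big)^2 .$$

They used $\tau$ for initialization and regularization, and left depth and dependent features open. A third question also remains. Since $\tau$ involves only the diagonal of $K$, it cannot tell how dependence between different times affects generalization.

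We answer all three questions for stationary data. Suppose that $n$ sequences carry $M$ labels each. Up to logarithms and a term for the labels, the gap of a deep SSM is at most

$$\frac1{\sqrt n}\sum_{\text{paths }p}w_p\,\sigma(\max\{\lambda_p,M\}).$$

Here $w_p$ is the product of the weights on $p$, $\lambda_p$ is the longest timescale on $p$, and $\sigma(\lambda)$ measures the fluctuation of the data that survives averaging over $\lambda$ steps. Our contributions are the following.

- We prove this bound simultaneously for all widths, state dimensions and biases, with no mixing assumption (Theorems 1 and 2).
- We prove a matching lower bound for every decay of dependence and every assignment of weights and timescales (Theorem 3).
- We derive an initialization rule and a regularizer. We also show that the bound fails polynomially when the state starts at zero, so a burn-in phase has a provable statistical benefit (Theorem 4).

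## 2 Related Works

**Generalization of SSMs and deep networks.** The closest works are Liu and Li (2024a) and Rácz et al. (2024). The latter bound the complexity of deep SSMs by products of $\ell_1$ and $H_2$ system norms. Honarpisheh et al. (2025) treat selective SSMs. Width-free bounds for general networks were developed by Neyshabur et al. (2015), Golowich et al. (2018) and Barron and Klusowski (2019). These results use the size of the input but not its temporal dependence. Parameter counting (Long and Sedghi, 2020) is insensitive to large norms, but grows with the width.

**Learning from dependent data.** The standard method cuts a trajectory into nearly independent blocks (Yu, 1994; Mohri and Rostamizadeh, 2008). Finer maximal inequalities use bracketing entropy (Phandoidaen and Richter, 2022; Deb and Mukherjee, 2024). Ziemann and Tu (2022) remove the mixing time from the leading term for realizable least squares, under hypercontractivity. Sequential complexities (Rakhlin et al., 2015) control deviations from one-step conditional means and, like our bound, lose logarithms at each layer. Our problem concerns the stationary mean, and the dependence is partly created by the learned model.

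**Initialization of SSMs.** Liu and Li (2024b) choose the timescale of one layer from the input autocorrelation. Schiller et al. (2026) study burn-in as a training parameter. Islam et al. (2020) observed that zero padding reveals position to convolutional networks, which is the mechanism behind Theorem 4.

## 3 Preliminaries

We define the model in Section 3.1 and explain the need for a new measure in Section 3.2. Throughout, $C,c>0$ denote absolute constants, $a\vee b=\max\{a,b\}$, and $\|\xi\|_{\psi_2}=\inf\{t:\mathbb Ee^{\xi^2/t^2}\le2\}$.

### 3.1 Introduction to deep SSMs

In discrete time, a diagonal SSM layer convolves each input channel with a sum of *modes*

$$\rho_e(s)=\operatorname{Re}(c_e\alpha_e^s)\,\mathbf 1\{0\le s<S_e\},\qquad c_e,\alpha_e\in\mathbb C,\quad|\alpha_e|\le1,\quad S_e\in\{1,2,\dots,\infty\}.$$

The cutoff $S_e=\infty$ gives the usual recurrence. The choice $\alpha_e=0$ gives a skip connection or channel mixing, and $\alpha_e=1$ gives pooling. The *timescale* and *weight* of the mode are

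$$\lambda_e=\sum_{s<S_e}|\alpha_e|^s,\qquad w_e=|c_e|\lambda_e .$$

All timescales are at most an integer $T$, which enters our upper bounds only through its logarithm.

A function $\phi$ is *admissible* if it is absolutely continuous and $|\phi'(-\infty)|+\operatorname{TV}(\phi')\le1$. Such functions are 1-Lipschitz. The identity and ReLU are admissible. Up to a constant factor, so are tanh, GELU, SiLU, the absolute loss and the Huber loss.

The *units* of depth $0$ are the input channels $x_1,\dots,x_d$. A unit of depth at most $k$ is a process

$$u=\phi\Big(b+\sum_e\rho_e*v_e\Big),\tag{1}$$

where the sum is finite, $b\in\mathbb R$, $\phi$ is admissible, and the $v_e$ have depth at most $k-1$. A *deep SSM* $f_\theta$ is a unit of depth at most $\ell$.

Networks run in the stationary regime: each layer sees all the past that its kernels require. With finite cutoffs, this means a finite burn-in and no zero padding. One linear layer with cutoff $T$ is the discrete version of the model of Liu and Li (2024a).

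A *path* $p$ is a chain of modes from a channel $j(p)$ to the output. Put $w_p=\prod_{e\in p}w_e$ and $\lambda_p=\max_{e\in p}\lambda_e$. The ordinary path norm is $\Gamma_\theta=\sum_pw_p$.

### 3.2 Motivation: two examples with independent inputs

Let the inputs and the label be independent random signs.

**The layerwise measure is too small.** For deep models, Liu and Li (2024a) penalize the sum of the layerwise values $\tau_i$, each computed from the statistics of that layer's input. Let the first layer have kernel $\rho/\sqrt T$, where $\rho\in\mathbb R^T$ is any Euclidean unit vector. This is a sum of modes by Fourier inversion. Let the second layer multiply by $\sqrt T$. Then $\tau_1+\tau_2\le2$. Yet the class contains all unit linear functionals, so its uniform gap for the squared loss is at least of order $\sqrt{T/n}$.

**The path norm is too large.** Let $v$ be a network of path norm one, and let $f=T^{-1/2}\sum_{s<T}(v_{-s}-\mathbb Ev)$. The path norm of $f$ is $\sqrt T$, so classical bounds ask for $n\gtrsim T$. One expects the sum to average out. The difficulty is to prove this uniformly in $v$, which may have unlimited width and its own memory of length $T$. Theorem 1 shows that polylogarithmically many samples suffice.

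## 4 Main results

Section 4.1 gives the bound and Section 4.2 shows that it is sharp. Sections 4.3 and 4.4 apply it to initialization and regularization.

### 4.1 A generalization bound for deep SSMs

Write the input as $x_t=X(\zeta_t)\in\mathbb R^d$ with $\zeta_t=G(\zeta_{t-1},\varepsilon_t)$. Here $(\zeta_t,\varepsilon_t)_{t\in\mathbb Z}$ is stationary, and each innovation $\varepsilon_t$ is independent of everything before time $t$. Every stationary process has such a representation, with $\zeta_t$ its whole past.

**Assumption 1.** For each channel $j$ there are a nonincreasing sequence $(\nu_j(r))_{r\ge0}$, with $0<\nu_j(0)<\infty$, and functions $g_{j,r}$ such that

$$\|x_{j,0}-g_{j,r}(\varepsilon_{-r+1},\dots,\varepsilon_0)\|_{\psi_2}\le\nu_j(r).$$

For real $\lambda,r\ge1$, define the profile of the data and the *discounted path norm* by

$$\sigma_j(\lambda)=\max_{s\ge0}\ \nu_j(s)\min\Big\{1,\sqrt{\tfrac{s+1}{\lambda}}\Big\},\qquad\Psi_\theta(r)=\sum_pw_p\,\sigma_{j(p)}(\lambda_p\vee r).\tag{2}$$

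Equivalently, $\Psi_{x_j}=\sigma_j$, and the unit (1) has

$$\Psi_u(r)=\sum_ew_e\Psi_{v_e}(\lambda_e\vee r).\tag{3}$$

Put $\psi(\theta)=\Psi_\theta(1)+|\mathbb Ef_{\theta,0}|$.

We observe $n$ independent sequences, each labelled at its last $M\le T$ positions. For a loss $\phi$, the empirical and population risks are

$$\mathcal R_n(\theta)=\frac1{nM}\sum_{i=1}^n\sum_{s<M}\phi\big(f^{(i)}_{\theta,-s}-y^{(i)}_{-s}\big),\qquad\mathcal R(\theta)=\mathbb E\,\phi(f_{\theta,0}-y_0).$$

For $\delta\in(0,1)$, let $\Xi=\big(\ell\log(8\ell dnT/\delta)\big)^{C\ell}$.

**Theorem 1 (one label per sequence).** *Suppose that Assumption 1 holds and $M=1$. Let $y_0\in[-1,1]$ be any function of $(\zeta_t,\varepsilon_t)_{t\le0}$. With probability at least $1-\delta$, all deep SSMs simultaneously satisfy*

$$|\mathcal R(\theta)-\mathcal R_n(\theta)|\le\Xi\,\frac{\Psi_\theta(1)+1}{\sqrt n}$$

*for every admissible loss. For the squared loss, the same holds with an extra factor $\psi(\theta)+1$.*

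**Theorem 2 (one label per token).** *Suppose that Assumption 1 holds and $y=f_{\theta^*}$ for some deep SSM $\theta^*$. With probability at least $1-\delta$, all deep SSMs simultaneously satisfy*

$$|\mathcal R(\theta)-\mathcal R_n(\theta)|\le\Xi\,\frac{\Psi_\theta(M)+\Psi_{\theta^*}(M)}{\sqrt n}$$

*for every admissible loss. For the squared loss, the same holds with an extra factor $\psi(\theta)+\psi(\theta^*)$.*

The proofs are in Appendices A–E. Theorem 2 does not require realizability, because $\theta^*$ may read channels hidden from the learner. In particular, $y$ may be any process that satisfies Assumption 1 jointly with $x$. The case $n=1$ is a single trajectory.

**Proof sketch.** We freeze the last $r$ innovations and study what remains random in a unit. By induction on depth, this remainder is a sum over scales $\Lambda\ge r$ of combinations of *atoms*, with total coefficient about $\Psi_u(\Lambda)$. The atoms come from one small dictionary, common to all networks, and are sub-Gaussian given the history $\Lambda$ steps back.

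Activations preserve this form. To show it, we combine Maurey's sampling argument (Pisier, 1981) with multilevel telescoping (Giles, 2008). Modes improve it. After telescoping conditional expectations as in McLeish (1975), atoms of scale $\Lambda$ become martingale differences, and averaging over $\lambda\ge\Lambda$ steps gains $\sqrt{\Lambda/\lambda}$. The dictionaries are modelled on the convex-hull description of bounded Gaussian processes (Talagrand, 2014).

**Discussion of Assumption 1.** The $\nu_j$ are near-epoch dependence coefficients (McLeish, 1975). They need not tend to zero, so every stationary sub-Gaussian process qualifies. Nothing is assumed about the dependence between channels. For Gaussian data, one can take $\nu_j(r)$ to be $\sqrt{8/3}$ times the standard deviation of the best $r$-step forecast, which is determined by the covariance. Typical profiles for data of unit scale are:

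| Input | $\sigma(\lambda)$, up to constants |
|---|---|
| Independent tokens | $\lambda^{-1/2}$ |
| Gaussian AR(1) with correlation time $b\ge1$ | $\min\{1,\sqrt{b/\lambda}\}$ |
| Bounded function of a chain that regenerates with probability $1/b$ per step | at most $\min\{1,\sqrt{b/\lambda}\}$ |
| Fractionally integrated Gaussian noise, Hurst index $H\in(\frac12,1)$ | $\lambda^{H-1}$ |
| Constant in time | $1$ |

**Comparison to previous bounds.** A bound that depends only on the size of the input must cover the last row of the table, where $\Psi_\theta\asymp\Gamma_\theta$. In the second example of Section 3.2, Theorem 1 replaces $\Gamma_\theta=\sqrt T$ by $\Psi_\theta(1)=O(1)$.

For data with correlation time $b$, Theorem 2 gives a gap of at most

$$C\,\Xi\,(\Gamma_\theta+\Gamma_{\theta^*})\sqrt{\frac b{nM}} .$$

Blocking needs blocks as long as the model memory $\lambda$, which replaces $b$ by $b+\lambda$. Concentration for a fixed network, combined with a cover of log-size $\epsilon^{-2}$, gives only a fourth-root rate.

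**General kernels.** Both theorems remain true if each mode is delayed by $D_e\le T$ steps, with $r$ on the right of (3) replaced by $r/(1+D_e)$; see Appendix E. Every kernel of length $T$, including that of a non-diagonal SSM, is a sum of delayed modes with $\alpha_e=0$. For one linear layer this expansion gives $\psi=\nu(0)\sum_s|\rho(s)|+|\mathbb Ef|$. Up to the sub-Gaussian constant, this is $\sqrt\tau$ for stationary data. One may use whichever expansion is cheapest.

### 4.2 Sharpness of the bound

Call a centered Gaussian input *$\gamma$-persistent* if all its covariances are nonnegative and

$$\operatorname{Cov}(x_{j,0},x_{j',h})\ge\gamma^2\nu_j(r)\nu_{j'}(r)\qquad\text{for all }j,j',\quad0\le r<T,\quad|h|\le r/4 .$$

**Theorem 3.**

*(a) For any nonincreasing sequences $\nu_1,\dots,\nu_d$, some Gaussian input satisfies Assumption 1 and is $\gamma$-persistent with $\gamma=c/\sqrt{\log2T}$. A scalar Gaussian moving average with nonnegative nonincreasing coefficients is $c$-persistent.*

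*(b) Let the input be $\gamma$-persistent, $y=0$, and the loss be squared. For every $\theta$ there is a $\theta'$ with the same graph, weights and timescales, and with $\psi(\theta')=2\Psi_\theta(1)$, such that with probability at least $c$,*

$$|\mathcal R(\theta')-\mathcal R_n(\theta')|\ge\frac{c_\ell\,\gamma}{\log^2(2T)}\cdot\frac{\psi(\theta')\Psi_{\theta'}(M)}{\sqrt n},$$

*where $c_\ell>0$ depends only on $\ell$.*

*(c) Let the input consist of $2n$ independent copies of a $\gamma$-persistent channel, and let $M=1$. For every integer $\lambda\le T$ and every learning algorithm, there is a one-layer target with timescale $\lambda$ and $\Psi(1)\le C\sqrt n/\gamma$ on which the expected absolute error is at least $1/3$.*

The proof is in Appendix F. By (a) and (b), no bound in terms of the weights, timescales and coefficients $\nu_j$ improves ours by more than logarithms at fixed depth. By (c), order $\Psi^2$ samples can be necessary for any algorithm.

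### 4.3 The bound as an initialization rule

**Initializing the weights.** Visit the units in order of depth, and divide the coefficients $c_e$ entering $u$ by $\Psi_u(1)$.

**Proposition 1.** *After this rescaling, every unit has standard deviation at most $(\ell\log(16\ell dT))^{C\ell}$.*

The proof is in Appendix E. For a single mode the rule gives $|c_e|=1/(\lambda\sigma(\lambda))$. On white noise this is of order $\lambda^{-1/2}$, the normalization of Orvieto et al. (2023). It is of order $\lambda^{-H}$ on fractional noise and $\lambda^{-1}$ on constant inputs.

**Initializing the state.** For one linear layer, a zero initial state only truncates the kernel. In a deep model it also supplies a clock, which can be used to gate the input.

**Theorem 4.** *Let the inputs and the label be independent random signs, and let $T=4H^5$ for an integer $H\ge2$. There are depth-four SSMs without biases, using only ReLU and identity activations, with $\psi(\theta)\le800$ and the following property. If they are run for $T$ steps from the zero state, then for every $n$, with probability at least $c$, the squared loss satisfies*

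$$\max_\theta|\mathcal R(\theta)-\mathcal R_n(\theta)|\ge c\,T^{1/10}/\sqrt n .$$

The proof is in Appendix G. With burn-in, Theorem 1 bounds the gap of all depth-four networks with $\psi\le800$ by a polylogarithm over $\sqrt n$. For these networks a zero state is the same as an input padded with zeros on the left. Stationarity therefore cannot be dropped from Theorem 1.

### 4.4 The bound as a regularizer

**Proposition 2.** *Let the loss be admissible, and let $\hat\theta$ minimize $\mathcal R_n(\theta)+\Xi\,\Psi_\theta(1)/\sqrt n$ over any set $\Theta$ of deep SSMs. On the event of Theorem 1,*

$$\mathcal R(\hat\theta)\le\inf_{\theta\in\Theta}\Big\{\mathcal R(\theta)+2\,\Xi\,\frac{\Psi_\theta(1)+1}{\sqrt n}\Big\}.$$

*Proof.* Apply Theorem 1 to $\hat\theta$, use minimality, and apply Theorem 1 to $\theta$. ∎

**Computational cost.** Rounding the timescales inside $\sigma_j$ down to powers of two changes (2) by a factor of at most $\sqrt2$. Given the profiles, recursion (3) then takes $O(\log T)$ operations per mode.

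## 5 Discussions

On stationary data, the statistical cost of a path is its weight times the fluctuation of the input at the path's longest timescale. This remains true after any fixed number of nonlinear layers, at any width.

The factor $\Xi$ is exponential in the depth, and we do not know whether it can be made polynomial. Like other path norms, $\Psi$ ignores cancellation between paths. The analysis does not cover input-dependent transitions, unbounded multiplicative gates or layer normalization. The two training rules assume known bounds on the $\nu_j$, and we have not tested them experimentally.

## A Notation and basic lemmas

**Parameters.** Put $N=8\ell dnT/\delta$, $L=\lceil C_0\ell\log N\rceil$ and $\eta=e^{-L}$. The large absolute constant $C_0$ is chosen in Appendix E, and no constant $C$ before that choice depends on it.

Let $R$ be the least power of two with $R\ge72TL$. The *scales* are $1,2,4,\dots,R$. For large $C_0$ there are at most $L$ scales, and $d,R\le e^L$. Write $\langle r\rangle$ for the least scale that is at least $\min\{r,R\}$.

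A *profile* is a nonincreasing function $\sigma:[1,\infty)\to[0,\infty)$ for which $\sqrt r\,\sigma(r)$ is nondecreasing. All $\sigma_j$ and $\Psi_u$ are profiles. An *$m$-window* is a kernel supported on $\{0,\dots,m-1\}$ with entries of modulus at most $1/m$.

**Signals.** A *signal* is a measurable function of the history $(\zeta_t,\varepsilon_t)_{t\le0}$. A unit is identified with its value at time $0$. We keep only histories along which $x$ grows subexponentially. They have probability one, and every unit is defined on all of them. The signal $u_{-s}$ is $u$ evaluated on the history up to time $-s$.

For a block $z$ of $r$ innovations, $u^z$ is obtained by replacing the last $r$ innovations by $z$ and recomputing the states. Let $z[s]$ be $z$ without its $s$ most recent entries, so that it is empty if $s\ge r$. Then

$$(u_{-s})^z=(u^{z[s]})_{-s}.\tag{4}$$

Let $\mathbb E_ru$ be the average of $u^z$ over random blocks of length $r$. It is the conditional expectation given the history up to time $-r$, and $\mathbb E_r\mathbb E_{r'}=\mathbb E_{r\vee r'}$.

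An *envelope* is a square-integrable $E$ with values in $[0,\infty]$, and $[E]=\{e:|e|\le E\}$. All relations below hold pointwise wherever the envelope is finite. Thus exceptional sets never depend on the network.

**Norms.** For a scale $\Lambda<R$, put

$$\|a\|_\Lambda=\inf\{t>0:\ |a|\le t\sqrt\Lambda\ \text{ and }\ \mathbb E_\Lambda e^{a^2/t^2}\le2\ \text{ everywhere}\}.$$

For $\Lambda=R$, use $\mathbb E$ in place of $\mathbb E_\Lambda$. Note that $\|a\|_\Lambda\le2\sup|a|$.

**Lemma 1.**

1. *$\|\cdot\|_\Lambda$ is a norm, monotone in $|a|$, and $\|(\sum_ia_i^2)^{1/2}\|_\Lambda^2\le\sum_i\|a_i\|_\Lambda^2$.*
2. *If $s\ge0$ and $\Lambda'\ge\langle\Lambda+s\rangle$, then $\|a_{-s}\|_{\Lambda'}\le\|a\|_\Lambda$.*
3. *If $r\le\Lambda$, then $\|\mathbb E_ra\|_\Lambda\le\|a\|_\Lambda$.*
4. *If $\Lambda\le m\le R/2$, $\mathbb E_\Lambda a=0$ and $W$ is an $m$-window, then $\|W*a\|_{\langle2m\rangle}\le C\sqrt{\Lambda/m}\,\|a\|_\Lambda$.*

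*Proof.* Parts 1–3 follow from Jensen's inequality, the tower property and stationarity.

For part 4 let $\|a\|_\Lambda=1$, so that $\mathbb E_\Lambda e^{\xi a}\le e^{C\xi^2}$ for all real $\xi$. Split $W*a=\sum_{i<\Lambda}U_i$ according to the lag modulo $\Lambda$. Each $U_i$ is a sum of at most $2m/\Lambda$ martingale differences. Successive conditioning gives $\mathbb E_{2m}e^{\xi U_i}\le e^{C\xi^2/(m\Lambda)}$. By convexity,

$$\mathbb E_{2m}e^{\xi W*a}\le\frac1\Lambda\sum_i\mathbb E_{2m}e^{\xi\Lambda U_i}\le e^{C\xi^2\Lambda/m}.$$

This is the required sub-Gaussian bound. Also $|W*a|\le\sqrt\Lambda=\sqrt{\Lambda/m}\cdot\sqrt m$. ∎

**Dictionaries.** A *dictionary at scale $\Lambda$* is a countable family of signals $a_i$, called atoms, with costs $\kappa_i\ge1$ such that

$$\sum_ie^{-\kappa_i}\le1,\qquad\|a_i\|_\Lambda\le\kappa_i^{-1/2}.$$

Its *hull* is $\mathcal H=\{\sum_ic_ia_i:\sum_i|c_i|\le1\}$. We repeatedly use

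$$\sum_ie^{-v\kappa_i}\le e^{1-v}\qquad(v\ge1).\tag{5}$$

Any $k$ hulls at one scale can be *merged*: their union lies in $\sqrt{1+\log k}\,\mathcal H$ for a single hull $\mathcal H$. To see this, divide the atoms by that factor, multiply the costs by its square, and use (5). Merging $e^{CL}$ hulls thus costs a factor $C\sqrt L$.

**Lemma 2.** *Every mode of weight one and timescale $\lambda$ can be written as $\rho=9LW+\varrho$. Here $W$ is an $m$-window with $\lambda\le m\le R/8$, the pair $(W,m)$ belongs to a fixed family of size $e^{CL}$, and $|\varrho(s)|\le\eta\,2^{-s/(4T)}$.*

*Proof.* For $s<S_e$ we have $(s+1)|\alpha_e|^s\le\lambda$. If $\lfloor2\lambda\rfloor<S_e$, this gives $|\alpha_e|^{\lfloor2\lambda\rfloor}\le1/2$. Otherwise the kernel vanishes for $s\ge2\lambda$. In both cases $|\rho(s)|\le2\cdot2^{-s/(2\lambda)}$.

Take $m=\lceil8\lambda L\rceil$. The part of $\rho$ on $s\ge m$ then obeys the bound claimed for $\varrho$. On $s<m$, round the real and imaginary parts of $c_e$ and $\alpha_e$ toward zero, to multiples of $\eta^5$. The error is at most $2R\eta^5\le\eta\,2^{-m/(4T)}$. The rounded kernel is bounded by $1/\lambda\le9L/m$, and there are $e^{CL}$ possibilities for it. ∎

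## B Passing through an activation

**Lemma 3.** *Given a hull $\mathcal H_\Lambda$ at each scale, there are hulls $\mathcal H'_\Lambda$ with the following property. For all admissible $\phi$, $b\in\mathbb R$, $s_\Lambda\ge0$ and $H_\Lambda\in\mathcal H_\Lambda$,*

$$\phi\Big(b+\sum_\Lambda s_\Lambda H_\Lambda\Big)\in\phi(b)+CL^4\sum_\Lambda s_\Lambda\mathcal H'_\Lambda+\big[\eta\max_\Lambda s_\Lambda\big].$$

*Proof.* **Step 1: discretization.** The function $v\mapsto(\phi(b+sv)-\phi(b))/s$ is admissible for $s>0$. So we may assume that $b=0$, $\phi(0)=0$ and $\max s_\Lambda=1$. The argument of $\phi$ is then bounded by $V=L\sqrt R\le\eta^{-1}$.

By admissibility, $\phi$ is a signed mixture, of total mass at most one, of the functions

$$\phi_\beta(v)=\int_0^v\mathbf 1\{w>\beta\}\,dw,\qquad\beta\in[-\infty,\infty).$$

Move each $\beta$ to the nearest point of an $\eta^3$-grid of $[-V,V]$, and round each $s_\Lambda$ down to a multiple of $\eta^3$. The error is at most $C\eta^2$. Since hulls are absolutely convex, it suffices to treat a single $\phi_\beta$. There are now at most $e^{CL^2}$ choices of $(\beta,(s_\Lambda))$.

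**Step 2: sampling.** Write $H_\Lambda=\sum_ic_ia_i$. After flipping the signs of some atoms, $c_i\ge0$. We use auxiliary randomness, with expectation $\mathbf E$.

Let $J=10L$. Let $\Pi_{\Lambda,J}$ be a random multiset that contains each index $i$ an independent Poisson number of times, with mean $2^Jc_i/\kappa_i$. Obtain $\Pi_{\Lambda,k-1}$ from $\Pi_{\Lambda,k}$ by keeping each point independently with probability $1/2$. For $0\le k\le J$, the multiset $\Pi_{\Lambda,k}$ is finite and Poisson with means $2^kc_i/\kappa_i$. Define

$$H_{\Lambda,k}=2^{-k}\sum_{i\in\Pi_{\Lambda,k}}\kappa_ia_i,\qquad Q_{\Lambda,k}=2^{-k}\Big(\sum_{i\in\Pi_{\Lambda,k}}\kappa_i^2a_i^2\Big)^{1/2},\qquad D_k=\sum_\Lambda\sum_{i\in\Pi_{\Lambda,k}}\kappa_i .$$

By Lemma 1(1) and the choice of means,

$$\|Q_{\Lambda,k}\|_\Lambda\le2^{-k}\sqrt{D_k},\qquad\mathbf ED_k\le2^kL.\tag{6}$$

Since $\kappa_ia_i^2\le R$, at every history we also have $\mathbf EQ_{\Lambda,k}\le\sum_ic_i|a_i|\le\sqrt R$ and $\mathbf E(H_{\Lambda,J}-H_\Lambda)^2\le2^{-J}R$.

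**Step 3: clipping the increments.** Put $H_{\Lambda,-1}=0$ and $t=3\sqrt L$. At every history,

$$\mathbf E\big(|H_{\Lambda,k}-H_{\Lambda,k-1}|-tQ_{\Lambda,k}\big)_+\le C\sqrt R\,e^{-t^2/2}.\tag{7}$$

For $k\ge1$, given $\Pi_{\Lambda,k}$, the difference is $2^{-k}\sum\pm\kappa_ia_i$ with independent signs. So (7) follows from Hoeffding's inequality.

For $k=0$, Cauchy–Schwarz shows that the excess vanishes unless $|\Pi_{\Lambda,0}|>t^2$. This cardinality is Poisson with mean at most one. The Poisson identity $\mathbf E[Yg(Y)]=\mathbf EY\cdot\mathbf Eg(Y+1)$ bounds the expected excess by

$$\sum_ic_i|a_i|\;\mathbf P(|\Pi_{\Lambda,0}|+1>t^2)\le C\sqrt R\,e^{-t^2}.$$

Now let

$$\Delta_k=\phi_\beta\Big(\sum_\Lambda s_\Lambda H_{\Lambda,k}\Big)-\phi_\beta\Big(\sum_\Lambda s_\Lambda H_{\Lambda,k-1}\Big).$$

Let $\chi_k$ be $\Delta_k/(t\sum_\Lambda s_\Lambda Q_{\Lambda,k})$ clipped to $[-1,1]$, with value $0$ when the denominator vanishes. As $\phi_\beta$ is 1-Lipschitz, $|\Delta_k-t\sum_\Lambda s_\Lambda Q_{\Lambda,k}\chi_k|$ is at most the sum over $\Lambda$ of the excesses in (7). Summing over $k$ and taking expectations gives

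$$\Big|\phi_\beta\Big(\sum_\Lambda s_\Lambda H_\Lambda\Big)-t\sum_\Lambda s_\Lambda\sum_{k=0}^J\mathbf E[Q_{\Lambda,k}\chi_k]\Big|\le V2^{-J/2}+CJVe^{-t^2/2}\le C\eta^2.\tag{8}$$

**Step 4: the new dictionaries.** The signal $Q_{\Lambda,k}\chi_k$ is determined by a *record*. This consists of $k$, $\beta$, $(s_\Lambda)$, and the list of all level-$k$ points, each with its scale, index, sign and survival bit. The set of possible records does not depend on the $c_i$.

Give a record the cost $\kappa'=C_1L^2+2LD_k$. By (5), the sum of $e^{-2L\kappa_i}$ over all possible single entries is at most $4Le^{1-2L}\le1/2$. Hence the sum of $e^{-2LD_k}$ over all lists is at most $2$. For a large constant $C_1$, the sum of $e^{-\kappa'}$ over all records is at most $1$.

Attach to the record the atom $a'=2^kQ_{\Lambda,k}\chi_k/\kappa'$. By (6), $\|a'\|_\Lambda\le(\kappa')^{-1/2}$. These atoms form a dictionary at scale $\Lambda$, with hull $\mathcal H'_\Lambda$. The signal $\sum_k\mathbf E[Q_{\Lambda,k}\chi_k]$ is a combination of them with total coefficient

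$$\sum_{k=0}^J2^{-k}\mathbf E\kappa'\le2C_1L^2+2(J+1)L^2\le CL^3 .$$

Together with (8), this proves the lemma. ∎

## C Freezing the recent innovations

We next replace conditional expectations by finite averages, using the same blocks for all networks.

**Lemma 4.** *There are blocks $z^1,\dots,z^B$ of length $R$, with $B=\lceil\eta^{-2}\rceil$, and an envelope $E_0$ with $\|E_0\|_2\le R^{C\ell}\eta$, such that the following holds. Let $z^i_r$ be the $r$ most recent entries of $z^i$. Let $Z$ consist of all contiguous sub-blocks of the $z^i$, including the empty one.*

1. *For every unit $u$ of depth at most $\ell+2$ and every $r\le R$, we have $\big|\mathbb E_ru-B^{-1}\sum_iu^{z^i_r}\big|\le\Psi_u(1)E_0$.*
2. *For every $j$ and every $z\in Z$ of length $r$, we have $|x_j^z-g_{j,r}(z)|\le\sigma_j(r+1)(C\sqrt L+E_0)$.*

*Proof.* The signal $\xi_{j,r}=(x_j-g_{j,r})/\sigma_j(r+1)$ has $\psi_2$-norm at most one. Hence

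$$\mathbb E(|\xi_{j,r}|-t)_+^2\le2e^{-t^2}.\tag{9}$$

We first prove a crude representation. For each $k\le\ell+2$, there are a hull $\mathcal H$ at scale $R$ and an envelope with $\|E\|_2\le\eta$ such that all units of depth at most $k$ satisfy

$$u\in\mathbb R+R^{C(k+1)}\Psi_u(1)(\mathcal H+[E]).\tag{10}$$

For $k=0$, clip each $\xi_{j,0}$ at $C\sqrt L$, use (9), and merge.

For the induction step, apply a mode of weight one to an element of $\mathcal H+[E]$. By Lemma 2, the result is $9L$ times an absolutely convex combination of shifted atoms, plus a signal bounded by

$$9L\sum_{s<R}E_{-s}+\eta\sum_{s\ge0}2^{-s/(4T)}(\sqrt R+E_{-s}).$$

Merge the $R$ shifted hulls. Sum over the modes in (1), using $\sum_ew_e\Psi_{v_e}(1)\le\sqrt T\,\Psi_u(1)$. Then apply Lemma 3 and the Lipschitz property of $\phi$. The total loss is $R^C$, which proves (10).

Take $k=\ell+2$ and draw the $z^i$ independently from the law of the innovations. Fix a history and $r$, and put

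$$A_r=\sup_{\text{atoms }a}\Big|\frac1B\sum_ia^{z^i_r}-\mathbb E_ra\Big|.$$

An atom of cost $\kappa$ is bounded by $\sqrt{R/\kappa}$. Hoeffding's inequality and (5) give $\mathbf P(A_r>v\sqrt{R/B})\le2e^{1-v^2/2}$, so $\mathbf EA_r^2\le CR/B$. Define

$$E_0=R^{C\ell}\sum_{r\le R}\Big(A_r+\mathbb E_rE+\frac1B\sum_iE^{z^i_r}\Big)+\sum_j\sum_{z\in Z}\big(|\xi^z_{j,|z|}|-C\sqrt L\big)_+ .$$

Both claims hold with this envelope, the first by (10).

Substituting a random block does not change the law of a signal, and $d|Z|\le e^{CL}$. So by (9), the $L^2$ norm of $E_0$ over blocks and histories together is at most $R^{C\ell}\eta$. Fix blocks for which the norm over histories is no larger. ∎

## D Passing through a mode

A *system* consists of a hull $\mathcal H_\Lambda$ at each scale and an envelope $E\ge E_0$. For a profile $\sigma$, put

$$\mathcal K_r(\sigma)=\mathbb R+\sum_{\Lambda\ge r}\sigma(\Lambda)\mathcal H_\Lambda+\sigma(1)[E].$$

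A signal $u$ is *$\sigma$-controlled* if $u^z\in\mathcal K_{|z|}(\sigma)$ for all $z\in Z$. By convexity, profiles add when signals are added.

**Lemma 5.** *Every system has a successor, with $\|E'\|_2\le R^C(\|E\|_2+\eta)$, for which the following holds. Let $u$ be a $\sigma$-controlled unit of depth at most $\ell+1$, with $\sigma(1)\ge\Psi_u(1)$. Let $\rho$ be a mode of weight one and timescale $\lambda$. Then $\rho*u$ is $CL^4\sigma(\lambda\vee\cdot)$-controlled in the successor.*

*Proof.* Write $\rho=9LW+\varrho$ as in Lemma 2. For each scale $\Lambda$ put

$$\Lambda^+=\langle4(\Lambda\vee m)\rangle,\qquad q_\Lambda=\min\{1,\sqrt{\Lambda/m}\}.$$

Then $m\le\Lambda^+\le8(\Lambda\vee m)$. Since $\sigma$ is a profile,

$$q_\Lambda\sigma(\Lambda)\le\sigma(\Lambda\vee m)\le3\sigma(\Lambda^+)=3\sigma(\lambda\vee\Lambda^+).\tag{11}$$

Fix $z\in Z$ of length $r$, and let $W^r(s)=W(s)\mathbf 1\{s\ge r\}$. By (4),

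$$(W*u)^z=\sum_{s<r}W(s)\,(u^{z[s]})_{-s}+W^r*u.\tag{12}$$

We treat the atoms in these two terms first, and the envelopes afterwards.

**Step 1: recent lags.** We have $u^{z[s]}\in\mathcal K_{r-s}(\sigma)$. A scale $\Lambda$ therefore occurs in the first sum only at lags with $r-\Lambda\le s<\min\{r,m\}$. There are at most $\min\{\Lambda,m\}$ such lags, so its total coefficient is at most $q_\Lambda\sigma(\Lambda)$.

If the scale occurs at all, then $r\le\Lambda+m$, and so $\Lambda^+\ge r$. By Lemma 1(2), each shifted dictionary is a dictionary at scale $\Lambda^+$.

**Step 2: remote lags.** The second term vanishes unless $r<m$, in which case every $\Lambda^+$ exceeds $r$. Let $r_0=0,r_1=1,r_2=2,r_3=4,\dots,r_p=\langle m\rangle$. Define the operators

$$O_jv=W^r*(v-\mathbb E_{r_{j+1}}v)\quad(j<p),\qquad O_pv=W^r*v.$$

They map constants to constants, and telescoping gives

$$W^r*u=\sum_{j=0}^pO_j\mathbb E_{r_j}u .$$

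By Lemma 4(1) and convexity, $\mathbb E_{r_j}u\in\mathcal K_{r_j}(2\sigma)$. We claim that every atom $a$ at a scale $\Lambda\ge r_j$ satisfies

$$\|O_ja\|_{\Lambda^+}\le Cq_\Lambda\|a\|_\Lambda.\tag{13}$$

For $j=p$ we have $\Lambda\ge m$, and (13) follows from Lemma 1(2) and the triangle inequality.

For $j<p$ put $a'=a-\mathbb E_{r_{j+1}}a$. Since $r_{j+1}\le\langle2\Lambda\rangle$, parts 2 and 3 of Lemma 1 give $\|a'\|_{\langle2\Lambda\rangle}\le2\|a\|_\Lambda$. If $2\Lambda>m$, then $q_\Lambda\ge1/\sqrt2$, and the triangle inequality again suffices. If $2\Lambda\le m$, then $\mathbb E_{2\Lambda}a'=0$, and Lemma 1(4) applies. This proves (13).

So $O_j/(Cq_\Lambda)$ maps the dictionary at scale $\Lambda$ to a dictionary at scale $\Lambda^+$. It enters (12) with coefficient at most $Cq_\Lambda\sigma(\Lambda)$.

**Step 3: merging.** The dictionaries in Steps 1 and 2 are indexed by $(W,m,r,s,j,\Lambda)$. There are $e^{CL}$ of them, and they do not depend on $u$. Merge those with the same target scale.

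For a given $u$, $\rho$ and $z$, at most $L$ source scales and $L+1$ values of $j$ contribute. By (11), the total coefficient at a target scale $\Lambda'$ is at most $CL^{5/2}\sigma(\lambda\vee\Lambda')$. Only scales $\Lambda'\ge r$ occur. Multiplying by $9L$ gives the claimed factor.

**Step 4: envelopes.** The envelope terms in (12) are bounded by $C\sigma(1)\sum_{s<R}\sum_{r'\le R}(E+\mathbb E_{r'}E)_{-s}$. By (4), the signal $(\varrho*u)^z$ differs from a constant by at most

$$\sigma(1)\,\eta\sum_{s\ge0}2^{-s/(4T)}(L\sqrt R+E_{-s}).$$

Finally, $\sigma(1)\le\sqrt T\,\sigma(\lambda)$. These bounds define an envelope $E'\ge E$ of the required size. ∎

## E Proofs for Theorems 1 and 2 and Proposition 1

**Lemma 6.** *There are a hull $\mathcal H$ at scale $R$, an envelope with $\|E\|_2\le N^{-3}$, and a number $1\le\Xi_0\le(CL^8)^{\ell+4}$ such that every unit of depth at most $\ell+2$ satisfies*

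$$u\in\mathbb R+\Xi_0\Psi_u(1)(\mathcal H+[E]).$$

*Proof.* We show by induction on $k$ that, in some system, every unit of depth at most $k$ is $(CL^8)^{k+1}\Psi_u$-controlled.

For $k=0$, let $z\in Z$ have length $r$. Clip $\xi^z_{j,r}$ at $C\sqrt L$, normalize it, and place it at scale $\langle r\rangle$. Merge these $e^{CL}$ atoms. Since $\sigma_j(r+1)\le\sqrt2\,\sigma_j(\langle r\rangle)$, Lemma 4(2) shows that $x_j$ is $CL\sigma_j$-controlled.

For the induction step, Lemma 5 and (3) control the argument of $\phi$ in (1), at a loss of $CL^4$. Freezing commutes with $\phi$. For each $z\in Z$, remove the envelope term using the Lipschitz property, and apply Lemma 3 with $s_\Lambda=0$ for $\Lambda<|z|$. This loses another factor $CL^4$ and adds $\eta$ to the envelope. The channels remain controlled, since they have the form (1) with an identity mode.

At depth $\ell+2$, take the empty block and merge all scales into scale $R$, using Lemma 1(2). As $R\le CC_0N^2$, the final envelope satisfies

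$$\|E\|_2\le R^{C\ell}\eta\le(CC_0N^2)^{C\ell}N^{-C_0\ell}\le N^{-3}$$

once $C_0$ is a large enough absolute constant. ∎

Proposition 1 follows by taking $n=1$ and $\delta=1/2$, because elements of $\mathcal H+[E]$ have $L^2$ norm at most $2$.

**Concentration.** Let $P_n$ denote the average over the $n$ sequences. Take any hull at scale $R$ and any envelope with $\|E\|_2\le N^{-2}$. Each atom satisfies

$$\mathbb P\big(|P_na_i-\mathbb Ea_i|>C\sqrt{L/n}\big)\le2e^{-L\kappa_i}.$$

By (5), and Markov's inequality for $P_nE$, with probability at least $1-\delta/2$,

$$|P_nh-\mathbb Eh|\le C\sqrt{L/n}\qquad\text{for all }h\in\mathcal H+[E].\tag{14}$$

**Admissible losses.** In Theorem 2, $u=M^{-1}\sum_{s<M}\phi(f_\theta-f_{\theta^*})_{-s}$ is a unit of depth at most $\ell+2$. Its last mode has weight one and timescale $M$, so $\Psi_u(1)=\Psi_\theta(M)+\Psi_{\theta^*}(M)$. Lemma 6 and (14) give the result.

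In Theorem 1, merge the atom $y_0/2$ into the hull of Lemma 6. Lemma 3 then gives one hull $\mathcal H'$ such that, for all $\theta$ and $\phi$,

$$\phi(f_\theta-y_0)\in\mathbb R+CL^4\Xi_0(\Psi_\theta(1)+1)(\mathcal H'+[E+\eta]).$$

Now apply (14).

**Squared loss.** Let $v=f_\theta-y$. In Theorem 1, put $\bar\Psi=\Psi_\theta$ and $\bar\psi=\psi(\theta)+1$. In Theorem 2, put $\bar\Psi=\Psi_\theta+\Psi_{\theta^*}$ and $\bar\psi=\psi(\theta)+\psi(\theta^*)$. We may assume $\bar\psi>0$.

Let $A=\sup_i|a_i|+E$, with the atoms and envelope of Lemma 6. That lemma gives $|v|\le\bar\psi+\Xi_0\bar\Psi(1)(A+2)$. Set

$$t=\bar\psi+\Xi_0\bar\Psi(1)(\sqrt L+2),\qquad\phi_t(v)=\frac{v^2-(|v|-t)_+^2}{6t}.$$

The function $\phi_t$ is admissible, and $t\le C\Xi_0\sqrt L\,\bar\psi$. So the previous case bounds the gap of $6t\,\phi_t(v)$ as required.

The remainder $(|v|-t)_+^2$ is at most $\Xi_0^2\bar\Psi(1)^2(A-\sqrt L)_+^2$. By (5), $\mathbb P(\sup_i|a_i|>w)\le2e^{1-w^2}$, and so $\mathbb E(A-\sqrt L)_+^2\le CN^{-4}$. With probability at least $1-\delta/2$, the average of $(A-\sqrt L)_+^2$ over all labelled positions is at most $CN^{-4}/\delta\le C/(nT)$. Since $\bar\Psi(1)\le\sqrt T\,\bar\Psi(M)$, the remainder also obeys the stated bound. ∎

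**Delayed modes.** Suppose that $u$ is $\sigma$-controlled and $D\le T$. By (4), $(u_{-D})^z$ is a shift of an element of $\mathcal K_{(|z|-D)_+}(\sigma)$. An atom at scale $\Lambda$ moves to the scale $\Lambda'=\langle\Lambda+D\rangle\ge|z|$. Since $\Lambda'\le2\Lambda(1+D)$,

$$\sigma(\Lambda)\le\sqrt2\,\sigma\Big(1\vee\frac{\Lambda'}{1+D}\Big).$$

After merging over $D$ and $\Lambda$, the signal $u_{-D}$ is $CL^2\sigma(1\vee\frac{\cdot}{1+D})$-controlled. Insert this step after Lemma 5 in the induction. In (10), a delay is one more shift. This proves the extension stated in Section 4.1.

## F Proof for Theorem 3

**(a)** Let $\Lambda$ range over the $q=\lfloor\log_2T\rfloor+1$ powers of two up to $T$. With independent standard Gaussians $\varepsilon^\Lambda_t$, put

$$x_{j,t}=\frac1{2\sqrt q}\sum_\Lambda\frac{\nu_j(\Lambda-1)}{\sqrt\Lambda}\sum_{s<\Lambda}\varepsilon^\Lambda_{t-s}.$$

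The terms with $s\ge r$ have total variance at most $\nu_j(r)^2/4$, so Assumption 1 holds. For $r<T$, choose $\Lambda\le r+1<2\Lambda$. At lags $|h|\le r/4$, this component alone contributes covariance at least $\nu_j(r)\nu_{j'}(r)/(8q)$.

For a moving average with coefficients $a_0\ge a_1\ge\dots\ge0$, take $\nu(r)^2=\frac83\sum_{s\ge r}a_s^2$. Its covariance at lag $h\ge0$ is $\sum_sa_sa_{s+h}\ge\frac38\nu(h)^2$.

**(b)** Replace $c_e$ and $\alpha_e$ by their moduli, and every activation by the identity. Set the output bias to $\Psi_\theta(1)$ and all other biases to zero. The centered average of the $M$ outputs is

$$F=\sum_pw_p\,k_p*x_{j(p)},$$

where $k_p$ is a convolution of at most $\ell+1$ probability kernels whose largest timescale is $\lambda_p\vee M$.

The maximum defining $\sigma_{j(p)}(\lambda_p\vee M)$ is attained at some $s_p<\lambda_p\vee M$. Group the paths by the powers of two $\Lambda,\Lambda'$ with $\lambda_p\vee M\in[\Lambda,2\Lambda)$ and $s_p+1\in[\Lambda',2\Lambda')$. Then $\Lambda'\le2\Lambda$. Some group $\mathcal P$ carries at least a fraction $q^{-2}$ of $\Psi_\theta(M)$. With $r=\Lambda'-1$, this gives

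$$\sqrt{2\Lambda'/\Lambda}\,\sum_{p\in\mathcal P}w_p\,\nu_{j(p)}(r)\ge q^{-2}\Psi_\theta(M).\tag{15}$$

A positive mode of weight one and timescale $\lambda$ has $\alpha\ge1-1/\lambda$. Its kernel is therefore at least $1/(2\lambda)$ at lags up to $\lambda/2$. If $\lambda<2\Lambda$, it gives mass at least $1/(16\ell)$ to $[0,\Lambda/(4\ell)]$.

Apply the first fact to the slowest factor of $k_p$, and the second to the other factors. For $p\in\mathcal P$ we obtain $k_p\ge c_\ell/\Lambda$ on $I=\{\lfloor\Lambda/4\rfloor,\dots,\lfloor\Lambda/2\rfloor\}$. At least $\Lambda\Lambda'/32$ pairs in $I^2$ are at distance at most $r/4$. Persistence and (15) now give

$$\operatorname{Var}F\ge c_\ell\,\gamma^2\frac{\Lambda'}\Lambda\Big(\sum_{p\in\mathcal P}w_p\,\nu_{j(p)}(r)\Big)^2\ge c_\ell\,\gamma^2q^{-4}\Psi_\theta(M)^2.\tag{16}$$

The variable $\mathcal R_n-\mathcal R$ is a polynomial of degree two in Gaussian variables. Its linear part $2\Psi_\theta(1)P_nF$ is orthogonal to the rest, so its $L^2$ norm is at least $2\Psi_\theta(1)\sqrt{\operatorname{Var}F/n}$. By Gaussian hypercontractivity, its $L^4$ norm is at most three times its $L^2$ norm. The Paley–Zygmund inequality proves (b).

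**(c)** Let $U_j$ be the average of channel $j$ over $\lambda$ steps, rescaled to unit variance. For a single path, (16) holds without the factor $q^{-4}$. Hence every target $\langle w,U\rangle$ with $\|w\|_2=1$ has $\Psi(1)\le C\|w\|_1/\gamma\le C\sqrt n/\gamma$.

Draw $w$ uniformly from the sphere in $\mathbb R^{2n}$. Let $w_\perp$ be its component orthogonal to the $n$ observed vectors $U$. Given the inputs, $w$ and $w-2w_\perp$ have the same law and produce the same labels. By the triangle inequality, any learner has expected absolute error at least

$$\sqrt{2/\pi}\;\mathbb E\|w_\perp\|\ge\sqrt{2/\pi}\;\mathbb E\|w_\perp\|^2=\tfrac12\sqrt{2/\pi}>\tfrac13 .\qquad∎$$

## G Proof for Theorem 4

For independent signs we may take $\sigma(r)=2/\sqrt r$. Put $\lambda=H^4$, so that $T=4H\lambda$. Time runs over $1\le t\le T$, and $x_t=0$ for $t\le0$.

**The networks.** The first layer computes $(x_t)_+$, $(-x_t)_+$ and

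$$z_t=\lambda^{-1}\sum_{s\ge0}(1-1/\lambda)^sx_{t-s}.$$

The first two units sum to $1$ for $t\ge1$. Using an integrator with cutoff $T$ and a skip connection, the second layer computes $(t-b)_+$ for any $b\in[0,T]$, with path norm at most $4T$.

For $1\le h\le H$, let $b_h=4\lambda(h-1)$ and define the tent

$$g_h(t)=3\lambda^{-3/2}\big[(t-b_h)_+-2(t-b_h-2\lambda)_++(t-b_h-4\lambda)_+\big].$$

The tents are positive on disjoint intervals and have height $6/\sqrt\lambda$. For signs $\epsilon_h$, the signal $g=\sum_h\epsilon_hg_h$ has path norm at most $48HT\lambda^{-3/2}=192$. The last two layers compute

$$f_\epsilon=\frac1{\sqrt T}\sum_{t=1}^T\big[(g(t)+z_t)_+-(g(t)-z_t)_+-z_t\big].$$

Every path contains the timescale $T$, so $\Psi(1)\le2(2\cdot193+1)\le800$.

The bracket equals $\operatorname{sgn}g(t)$ times $z_t$ clipped to $[-|g(t)|,|g(t)|]$. Hence

$$f_\epsilon=\sum_h\epsilon_hF_h,\qquad F_h=\frac1{\sqrt T}\sum_t\operatorname{clip}(z_t,g_h(t)),\qquad|F_h|\le\frac{12}{\sqrt H}.$$

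Each $F_h$ is odd in $x$, so $\mathbb Ef_\epsilon=0$ and $\psi\le800$.

**The variance of $F_h$.** Take $s\in[b_h+\lambda,b_h+2\lambda]$ and $t\in[s,s+\lambda]$. Then $g_h(t)\ge3/\sqrt\lambda$, and the coefficient of $x_s$ in $z_t$ lies in $[1/(4\lambda),1/\lambda]$. The rest of $z_t$ has variance at most $1/\lambda$. With probability at least $3/4$ its modulus is at most $2/\sqrt\lambda$, and then no clipping occurs for either value of $x_s$. Since clipping is monotone,

$$\mathbb E[x_s\operatorname{clip}(z_t,g_h(t))]\ge\frac3{16\lambda},$$

and this expectation is nonnegative for all other $t$. So $\mathbb E[x_sF_h]\ge3/(16\sqrt T)$ for at least $\lambda$ values of $s$. Bessel's inequality gives $\mathbb EF_h^2\ge c/H$.

**The gap.** Let $U_h=\sum_iy^{(i)}F_h(x^{(i)})$ and $U=\sum_h|U_h|$. We have $cn/H\le\mathbb EU_h^2\le144n/H$ and $\mathbb EU_h^4\le Cn^2/H^2$. Therefore $\mathbb EU\ge c\sqrt{nH}$ and $\|U\|_2\le12\sqrt{nH}$. By the Paley–Zygmund inequality, $U\ge c\sqrt{nH}$ with probability at least $c$.

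Choose $\epsilon_h$ with $\epsilon_hU_h=|U_h|$. The networks $f_\epsilon$ and $f_{-\epsilon}$ have equal population risks, while their empirical risks differ by $4U/n$. One of them therefore has gap at least

$$\frac{2U}n\ge c\sqrt{\frac Hn}\ge\frac{c\,T^{1/10}}{\sqrt n}.\qquad∎$$
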